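# Logarithmic Complexity in the Proximal Parameter of the Semismooth Newton Method for Fused Multiple Graphical Lasso and Related Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal point algorithms for the fused multiple graphical Lasso converge faster as the proximal parameter $\sigma$ grows. Their subproblems, however, have condition numbers of order $\sigma$, and the existing global bounds for the inner semismooth Newton method are polynomial in $\sigma$. We show that a much better bound holds for every polyhedral, positively homogeneous regularizer. For a quadratic loss, the method with a Wolfe line search converges from any starting point at a linear rate independent of $\sigma$. With Armijo backtracking it loses only a power of $\log\sigma$. The same bounds hold for the warm-started subproblems of the fused multiple graphical Lasso. No strict complementarity, nondegeneracy or first order safeguard is used. We also show that homogeneity cannot be dropped, and that the constant in the Wolfe bound must grow exponentially with the number of graphs.

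## 1 Introduction

Gaussian graphical models for related classes or successive periods are often estimated jointly (Danaher et al. 2014; Yang et al. 2015). Given $p\times p$ sample covariance matrices $S^{(1)},\dots,S^{(L)}$ and $\lambda_1,\lambda_2>0$, the fused graphical Lasso (FGL) problem is
$$
\min_\Theta\ \sum_{l=1}^L\big(-\log\det\Theta^{(l)}+\langle S^{(l)},\Theta^{(l)}\rangle\big)+\mathcal P(\Theta),
$$
where
$$
\mathcal P(\Theta)=\lambda_1\sum_{l=1}^L\sum_{i\ne j}|\Theta^{(l)}_{ij}|+\lambda_2\sum_{l=2}^L\sum_{i\ne j}|\Theta^{(l)}_{ij}-\Theta^{(l-1)}_{ij}|.
$$
Zhang et al. (2019) solve it by a regularized proximal point algorithm (rPPA) with an inner semismooth Newton (SSN) method. The same design underlies solvers for the Lasso, the fused Lasso and the clustered Lasso (Li et al. 2018a,b; Lin et al. 2019). An accurately solved rPPA iteration reduces the error by a factor $O(1/\sigma)$. Whether this is useful depends on the price of a large $\sigma$ in Newton steps.

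Little is known about this price. The superlinear convergence theorems in the papers above hold for fixed $\sigma$ and do not bound the damped phase. Neither do the finite termination theorems for piecewise quadratic functions (Sun 1997; Mangasarian 2002). The standard analysis of damped Newton methods gives $O(\sigma^2\log(1/\varepsilon))$ steps (Boyd and Vandenberghe 2004, Section 9.5; Fountoulakis and Gondzio 2016). The recent global rates for regularized SSN methods (Alphonse et al. 2025, 2026) depend polynomially on a smoothness constant, which here is of order $\sigma$. Other global rates come from proximal gradient or proximal point safeguards (Patrinos and Bemporad 2013; Deng 2026).

In this paper, we bound the number of plain Newton steps needed to reach gradient norm $\varepsilon$. Let $E$ be the initial objective gap, let $n$ be the dimension of the space on which the regularizer acts, and put
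$$
\Gamma=\log\sigma+\log(2+E/\varepsilon^2).
$$
Our bounds are as follows.

| Subproblem and starting point | Wolfe rule | Armijo rule |
|---|---|---|
| Least squares with a polyhedral seminorm, any start | $O(\Gamma)$ | $O(\Gamma\log^{n+1}\sigma)$ |
| FGL, warm start within rPPA | $O(\Gamma)$ | $O(\Gamma\log^{n+1}\sigma)$ |
| FGL, any start with bounded gap | $O(\Gamma\log^n\sigma)$ | $O(\sigma^{1/3}\Gamma\log^{n+1}\sigma)$ |

To our knowledge, these are the first bounds for these SSN solvers that are polylogarithmic in $\sigma$. There are two difficulties.

(a) A step may have length of order $1/\sigma$ and make almost no progress. Estimates for single steps are therefore insufficient.

(b) The method may return to the same generalized Jacobian many times, as in the zigzagging of feasible direction methods (Wolfe 1972). Finiteness of the set of Jacobians does not prevent this (Section 5.2).

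We first show that the step lengths sum to $O(\Gamma)$. During a run of short steps, homogeneity makes all Newton directions close to projections of one fixed vector. Any zigzag must then be a spiral whose size changes geometrically, which gives the Armijo bound. A monotonicity property of angles excludes long spirals, which gives the Wolfe bound.

Section 2 collects preliminaries, and Section 3 analyses the SSN method. Section 4 applies the results to rPPA. Section 5 gives worst-case examples, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, and $P_U$ is the orthogonal projector onto a subspace $U$. For a tuple of matrices $X$, the vector of its $(i,j)$ entries is $X_{[ij]}\in\mathbb R^L$. We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ if also $b\lesssim a$. In Section 3, unless stated otherwise, the positive constants $K,c$ depend only on the objects $A,C,\mathcal F,m,M,\mu,\rho,\zeta$ introduced below.

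## 2 Preliminaries

Let $C\subseteq\mathbb R^n$ be a nonempty polyhedron, let $\Pi$ be the projection onto $C$, and put $u(z)=z-\Pi z$. Then $u$ is the proximal mapping of the support function of $C$. It is also the gradient of $\frac12\operatorname{dist}^2(\cdot,C)$, and
$$
\langle \Pi z-\Pi z',\,u(z)-u(z')\rangle\ge0. \tag{1}
$$
For a linear map $A$ from a Euclidean space $\mathcal E$ to $\mathbb R^n$, a shift $s$, and $\sigma\ge2$, we minimize
$$
f(x)=g(x)+\frac\sigma2\operatorname{dist}^2(Ax+s,C) \tag{2}
$$
from a point $x_0$. Put $E=f(x_0)-\min f$.

**Assumption 2.1.** The function $g$ is convex and twice continuously differentiable. On $\mathcal L=\{f\le f(x_0)\}$, its Hessian is $\nu$-Lipschitz and satisfies $mI\preceq\nabla^2g\preceq MI$, where $m>0$.

For least squares with a polyhedral seminorm, the subproblems of Li et al. (2018a,b) and Lin et al. (2019) have this form with $m=M=1$ and $\nu=0$.

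We use the following case of the bound of Hoffman (1952). The distance to a fixed polyhedral cone is at most a constant times the largest violation of its defining constraints. In particular, the distance to an intersection of fixed subspaces is at most a constant times the largest distance to one of them.

### 2.1 Surrogate Generalized Jacobians and Active Flats

For an affine subspace (a *flat*) $F$, let $N_F$ be its normal space and let $Q_F=P_{N_F}$. Call $F$ *active* at $z$ if $\Pi z\in F$ and $u(z)\in N_F$. We fix a finite family $\mathcal F$ that contains an active flat for every $z$, and use the corresponding $Q_F$ as Jacobians of $u$. The affine hulls of the faces of $C$ form such a family.

**Proposition 2.1.** *For $C=\partial\mathcal P(0)$, there is a finite family $\mathcal F$ such that every element of the surrogate Jacobian $\widehat\partial\operatorname{Prox}_{\mathcal P}(z)$ of Zhang et al. (2019) equals $Q_F$ for some $F\in\mathcal F$ active at $z$.*

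*Proof.* On diagonal entries, the Jacobian is the identity and $\Pi z=0$. Consider an off-diagonal vector $v=z_{[ij]}$, and let $x$ be its image under the total variation proximal mapping. Then $u(z)_{[ij]}$ is the soft thresholding of $x$.

By definition, the corresponding block of the Jacobian is a symmetric product $\Upsilon Q$. Here $Q$ averages over the intervals of a partition on which $x$ is constant, and the partial sums of $v-x$ equal $\pm\lambda_2$ at the cuts. The matrix $\Upsilon$ is diagonal with entries in $\{0,1\}$. These entries equal $1$ where $|x_l|>\lambda_1$ and $0$ where $|x_l|<\lambda_1$.

Symmetry forces $\Upsilon$ to be constant on each interval. Hence $\Upsilon Q$ is an orthogonal projector whose range contains $u(z)_{[ij]}$. On an interval $I$ with $\Upsilon=1$, the entries of $(\Pi z)_{[ij]}$ sum to $\pm\lambda_1|I|+k\lambda_2$ for an integer $|k|\le2$. So $\Upsilon Q(\Pi z)_{[ij]}$ takes finitely many values, and finitely many flats occur. ∎

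### 2.2 Projections of a Fixed Vector

The projections of one vector onto different subspaces may have very different sizes. The next lemma is uniform in these sizes. Its proof uses only signs, in the spirit of Frank and Tardos (1987).

**Lemma 2.1.** *Fix a nonempty finite family $\mathcal G$ of subspaces of a finite-dimensional space, and a compact set of inner products. For any of these inner products, with norm $|\cdot|$, let $a_G$ be the projection of a vector $a$ onto $G$. The following hold uniformly in $a$ and in the inner product.*

*(i) There is $c>0$ such that $|\sum_Gt_Ga_G|\ge c\sum_Gt_G|a_G|$ for all $t_G\ge0$.*

*(ii) For all $B$ and $k_0$, there is $\eta>0$ with the following property. Suppose that $k\le k_0$, and that nonzero vectors $\xi_0,\dots,\xi_k$, subspaces $G_i\in\mathcal G$ and scalars $t_i\ge0$ satisfy, for $i<k$,*
$$
|\xi_i|\le B|\xi_{i+1}|,\qquad \operatorname{dist}(\xi_i,G_i)\le\eta|\xi_i|,\qquad |\xi_{i+1}-\xi_i-t_ia_{G_i}|\le\eta|\xi_{i+1}|.
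$$
*Then $\sum_{i<k}\angle(\xi_i,\xi_{i+1})\le4|\mathcal G|$.*

*Proof.* In each part, take a sequence of counterexamples with $c\to0$ or $\eta\to0$. Pass to a subsequence on which the inner products converge and, for each $G$, either $a_G/|a_G|\to b_G$ or $a_G\equiv0$. In the second case put $b_G=0$. For a fixed $w\in G$ we have $\langle a,w\rangle=\langle a_G,w\rangle$. Hence
$$
\langle b_G,w\rangle>0\ \text{in the limit}\quad\Longrightarrow\quad\langle a,w\rangle>0\ \text{eventually}. \tag{3}
$$

(i) After normalization, some convex combination of the nonzero $b_G$ vanishes. But (3) gives $\langle a,b_G\rangle>0$ eventually for each of them, a contradiction.

(ii) We may also assume that $k$ and the $G_i$ are constant, and that $\xi_i/|\xi_i|\to y_i$. In the limit, $y_i\in G_i$, and $y_{i+1}$ is a nonnegative combination of $y_i$ and $b_{G_i}$. Thus $y_{i+1}\in G_i$. If $b_{G_i}=0$, then $y_{i+1}=y_i$. Otherwise
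$$
\angle(y_i,y_{i+1})=\angle(y_i,b_{G_i})-\angle(y_{i+1},b_{G_i}). \tag{4}
$$
Whenever $y_{i+1}\ne y_i$, we can therefore apply (3) to $w=y_{i+1}-y_i$. So, eventually, $\langle a,y_i\rangle$ is nondecreasing in $i$.

Suppose $i<j$ and $G_i=G_j=G$. Then $w=y_{i+1}-y_j$ lies in $G$, and $\langle a,w\rangle\le0$ eventually. By (3), $\langle b_G,y_{i+1}\rangle\le\langle b_G,y_j\rangle$. Thus the angle to $b_G$ does not increase between visits to $G$. By (4), the steps in $G$ contribute at most $\pi$. The limiting total is at most $\pi|\mathcal G|<4|\mathcal G|$, a contradiction. ∎

## 3 Semismooth Newton Method

**Algorithm 1** (SSN method for (2)). Given $\mu\in(0,\frac12)$, $\rho\in(0,1)$, $\zeta\in(\mu,1)$ and $\varepsilon>0$, repeat the following for $i=0,1,\dots$ until $\|\nabla f(x_i)\|\le\varepsilon$.

- **Step 1.** Choose $F_i\in\mathcal F$ active at $z_i=Ax_i+s$, and put $Q_i=Q_{F_i}$ and $V_i=\nabla^2g(x_i)+\sigma A^*Q_iA$. Find $d_i$ such that $\varrho_i=V_id_i+\nabla f(x_i)$ satisfies $\|\varrho_i\|\le m\|d_i\|/(2\sqrt\sigma)$.
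- **Step 2.** Put $\Delta_i^2=-\langle\nabla f(x_i),d_i\rangle$. Choose $\alpha_i\in(0,1]$ with $f(x_i+\alpha_id_i)\le f(x_i)-\mu\alpha_i\Delta_i^2$ by one of two rules.
  - *Armijo:* take the largest such $\alpha_i$ in $\{1,\rho,\rho^2,\dots\}$.
  - *Wolfe:* take any such $\alpha_i$ for which $\alpha_i=1$ or $\langle\nabla f(x_i+\alpha_id_i),d_i\rangle\ge-\zeta\Delta_i^2$.
- **Step 3.** Set $x_{i+1}=x_i+\alpha_id_i$.

Since $\|V_i\|\lesssim\sigma$, the residual test holds whenever $\|\varrho_i\|\le c\sigma^{-3/2}\|\nabla f(x_i)\|$. Thus Algorithm 2 of Zhang et al. (2019), with its tolerance parameter $\bar\eta\le c\varepsilon\sigma^{-3/2}$, is an instance of the Armijo version.

Let $N(\varepsilon)$ be the number of steps taken. Write
$$
N_i=N_{F_i},\quad u_i=u(z_i),\quad v_i=Ad_i,\quad Y_i=\ker Q_iA,\quad \omega_i=\sqrt{\alpha_i/\sigma}\,\Delta_i .
$$
The Newton equation reads
$$
\gamma_i:=\nabla g(x_i)+\nabla^2g(x_i)d_i-\varrho_i=-\sigma A^*(u_i+Q_iv_i). \tag{5}
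$$
Since $u_i\in N_i$, we have $\gamma_i\perp Y_i$. This is the key consequence of homogeneity.

For a flat $F$, let $f_F$ be (2) with $C$ replaced by $F$. It has the same value and gradient as $f$ wherever $F$ is active. Put $|w|_F^2=\|w\|^2+\sigma\|Q_FAw\|^2$, and let $D_F(x)$ be the corresponding dual norm of $\nabla f_F(x)$.

**Lemma 3.1.** *Under Assumption 2.1, the following hold for either rule.*

*(a) $\Delta_i\asymp|d_i|_{F_i}\asymp D_{F_i}(x_i)\gtrsim\|\nabla f(x_i)\|/\sqrt\sigma$. Also, $|D_F(x)-D_F(x')|\lesssim|x-x'|_F$ on $\mathcal L$.*

*(b) If $\alpha_i<1$, there is $t_i\in[\alpha_i,\alpha_i/\rho]$ such that $x_i+t_id_i\in\mathcal L$ and $\langle\nabla f(x_i+t_id_i),d_i\rangle\ge-\zeta\Delta_i^2$. For the Wolfe rule we take $t_i=\alpha_i$. In all cases, $\alpha_i\gtrsim1/\sigma$.*

*(c) $\|u_{i+1}-u_i\|\le\sqrt2\,\omega_i$.*

*(d) $(f(x_i)-\min f)/\sigma\lesssim\Delta_i^2\lesssim\sigma(f(x_i)-\min f)$.*

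*Proof.* (a) The residual test gives $\Delta_i^2\asymp\langle d_i,V_id_i\rangle$. On the convex set $\mathcal L$, the Hessian of $f_F$ is equivalent to $|\cdot|_F^2$. The claims follow from these facts, the Newton equation and $\Delta_i^2\le D_{F_i}(x_i)|d_i|_{F_i}$.

(b) For the Armijo rule, let $t_i$ be the largest real step satisfying the decrease condition. By convexity, the directional derivative there is at least $-\mu\Delta_i^2$. For either rule, $(1-\zeta)\Delta_i^2\lesssim\sigma t_i\|d_i\|^2$, which gives $\alpha_i\gtrsim1/\sigma$.

(c) The function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex with a 1-Lipschitz gradient, and $g$ is convex. Hence
$$
\tfrac\sigma2\|u_{i+1}-u_i\|^2\le f(x_{i+1})-f(x_i)+\alpha_i\Delta_i^2\le\alpha_i\Delta_i^2 .
$$

(d) The lower bound follows from (a) and strong convexity. The upper bound follows from (b) and the decrease condition. ∎

### 3.1 Runs of Short Steps

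Put $\theta=(1+\nu^2\sigma E)^{-1/3}$, and let $\tau\in(0,1)$ be sufficiently small. Until $\tau$ is fixed, implicit constants do not depend on it. A *window* is a run of consecutive steps over which

- the step lengths sum to at most $\tau\theta$;
- $f$ decreases by at most $\theta E$;
- $f-\min f$ decreases by at most one half.

**Lemma 3.2.** *We have $\sum_i\alpha_i\lesssim\Gamma$. If every window has at most $T$ steps, then $N(\varepsilon)\lesssim(T+1)\Gamma/(\tau\theta)$. This remains true for any other $\theta\in(0,1]$.*

*Proof.* Consider any finite initial run. Fix a flat $F$, and let $k$ be the last step that uses it. For each step $i$ that uses $F$, put $a_i=f(x_i)-f(x_k)+\varepsilon^2/\sigma$. Strong convexity of $f_F$ in $|\cdot|_F$ and Lemma 3.1(a) give $a_i\lesssim\Delta_i^2$. At the next use $i'$ of $F$,
$$
a_{i'}\le a_i-\mu\alpha_i\Delta_i^2\le(1-c\alpha_i)a_i .
$$
All $a_i$ lie in $[\varepsilon^2/\sigma,\,E+\varepsilon^2/\sigma]$. So these step lengths sum to $O(\Gamma)$. Summing over $F$ proves the first claim.

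Cut the run greedily into maximal, possibly empty, windows separated by single steps. A window together with its following step violates one of the three conditions. The first is violated $O(\Gamma/(\tau\theta))$ times and the second at most $1/\theta$ times. The third is violated $O(\Gamma)$ times, because $f-\min f\gtrsim\varepsilon^2/\sigma^2$ before termination. ∎

A *stretch* is a nonempty run of consecutive steps in a window. Its iterates include both endpoints. For each step $i$, choose a flat $F_i'$ active at $z_i'=z_i+t_iv_i$. For the Wolfe rule take $F_i'=F_{i+1}$, choosing any active flat at a terminal iterate.

We call the $F_i$ and $F_i'$ the *flats of the stretch*. Let $U$ be the sum and $W$ the intersection of their normal spaces. Let $\widehat U$ be the span of all affine functions that vanish on one of these flats. The *travel* of step $i$ is $\ell_i=\alpha_i\|P_Uv_i\|$, and we write $\ell(J)=\sum_{i\in J}\ell_i$.

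If flats of the stretch are active at $z$ and $z'$, then $u(z)-u(z')\in U$. So (1) gives
$$
\|P_U(\Pi z-\Pi z')\|^2+\|u(z)-u(z')\|^2\le\|P_U(z-z')\|^2. \tag{6}
$$
By Lemma 3.1(b), for small $\tau$,
$$
\sigma\langle u(z_i')-u_i,v_i\rangle\ge(1-\zeta)\Delta_i^2-Mt_i\|d_i\|^2\gtrsim\Delta_i^2. \tag{7}
$$
By (6), the left side is at most $\sigma t_i\|P_Uv_i\|^2$. Together with Lemma 3.1(a,b), this yields
$$
\Delta_i/\sigma\lesssim\omega_i\lesssim\ell_i,\qquad \alpha_i\|Q_iv_i\|\lesssim\sqrt\tau\,\omega_i. \tag{8}
$$

Fix an iterate $x_o$ of the stretch, and let $\Lambda_i$ be the total travel between $x_o$ and $x_i$. Put $H=\nabla^2g(x_o)$ and $Z=\ker P_UA$. Give $\mathcal E/Z$ the inner product of the $H$-orthogonal complement of $Z$. The class $[w]$ of $w$ then has norm $|[w]|\asymp\|P_UAw\|$. Put
$$
G_i=Y_i/Z,\qquad a=[-H^{-1}\nabla g(x_o)],\qquad \xi_i=[x_i-x_o].
$$
Only finitely many quotient spaces and subspaces arise, and the inner products range over compact sets. Hence Lemma 2.1 applies with uniform constants.

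**Lemma 3.3.** *For small $\tau$, every step $i$ and every iterate $x_k$ of the stretch satisfy*
$$
|[d_i]-a_{G_i}|\lesssim\sqrt\tau\,\|P_Uv_i\|+\Lambda_i,\qquad |\xi_k|\asymp\Lambda_k. \tag{9}
$$

*Proof.* By (8), $\Delta_i/\sqrt\sigma\lesssim\sqrt{\alpha_i}\,\|P_Uv_i\|$. Hence $\operatorname{dist}(d_i,Y_i)$ and $\|\varrho_i\|$ are both $O(\sqrt\tau\|P_Uv_i\|)$.

By the Cauchy–Schwarz inequality, $\|x_i-x_o\|\lesssim\sum_l\alpha_l\Delta_l\lesssim\theta\sqrt{\tau E}$. Thus, for every step $l$ of the stretch,
$$
\nu\|x_i-x_o\|\Delta_l\lesssim\tau(\nu^2\sigma E\theta^3)^{1/2}\|P_Uv_l\|\le\tau\|P_Uv_l\|.
$$
Multiplying by $\alpha_l$ and summing between $x_o$ and $x_i$ gives $\nu\|x_i-x_o\|^2\lesssim\tau\Lambda_i$. Taylor expansion at $x_o$ now shows that
$$
\gamma_i=\nabla g(x_o)+H(x_i-x_o+d_i)+O(\sqrt\tau\|P_Uv_i\|+\tau\Lambda_i).
$$
Test this identity against the vectors of $Y_i$ that are $H$-orthogonal to $Z$. Since $\gamma_i\perp Y_i$ and $|\xi_i|\lesssim\Lambda_i$, the first estimate follows.

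Multiply that estimate by $\alpha_i$ and sum between $x_o$ and $x_k$. The total error is $O(\sqrt\tau\Lambda_k)$, whereas $\sum\alpha_i|[d_i]|\asymp\Lambda_k$. Lemma 2.1(i) gives the second estimate. ∎

A *round* of a stretch is a substretch that has the same $\widehat U$ and $W$.

**Lemma 3.4.** *Every step $i$ of a round $J$ satisfies $\operatorname{dist}(u_i,W)\lesssim\ell(J)$. Among any $2r+1$ consecutive rounds there are consecutive rounds $J_0,\dots,J_r$, numbered forward or backward in time, such that*
$$
\Lambda^{(k)}:=\ell(J_0)+\dots+\ell(J_k)\ge(1+c)\Lambda^{(k-1)},\qquad 1\le k\le r. \tag{10}
$$

*Proof.* By (6), $u_i$ is within $O(\ell(J))$ of the normal space of each flat of $J$. Hoffman's bound gives the first claim.

Likewise, $\Pi z_i$ is within $O(\ell(J))$ of each flat of $J$. So every function of unit norm in $\widehat U$ is $O(\ell(J))$ at $\Pi z_i$. If $j$ is a step of another round $J'$, it follows that $\|P_U(\Pi z_i-\Pi z_j)\|\lesssim\ell(J)+\ell(J')$. Hence $P_U(z_i-z_j)$ is within $O(\ell(J)+\ell(J'))$ of $W$.

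Let $\Lambda$ be the travel between $x_i$ and $x_j$. By (8), $\|P_W(z_i-z_j)\|\lesssim\sqrt\tau\Lambda$. By (9), $\|P_U(z_i-z_j)\|\gtrsim\Lambda$. Therefore $\Lambda\lesssim\ell(J)+\ell(J')$.

Let $J_0$ be the round of least travel. At least $r$ rounds lie on one side of it, and for these $\Lambda^{(k)}\lesssim\ell(J_k)$. This is (10). ∎

### 3.2 The Armijo Rule

**Theorem 3.1.** *Under Assumption 2.1, the Armijo rule gives*
$$
N(\varepsilon)\le K(1+\nu^2\sigma E)^{1/3}\,\Gamma\log^{n+1}\sigma .
$$

*Proof.* By Lemma 3.1(d), $\max\Delta_i/\min\Delta_i\lesssim\sigma$ within a window. In (10), we have $\Lambda^{(r)}\lesssim\max\Delta_i$ and $\Lambda^{(0)}\gtrsim\min\Delta_i/\sigma$. So a stretch contains $O(\log\sigma)$ consecutive rounds.

Call $\dim\widehat U-\dim W\le n+1$ the *rank* of a stretch. Rank zero would give $U=W$, and (8) would then give $0<\ell_i\lesssim\sqrt\tau\,\ell_i$. This is impossible for small $\tau$.

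Cut a stretch greedily into minimal rounds and a remainder. The remainder, and each round without its last step, is empty or has smaller rank. By induction, a stretch of rank $r$ has $O(\log^r\sigma)$ steps. Lemma 3.2 completes the proof. ∎

### 3.3 The Wolfe Rule

**Theorem 3.2.** *Under Assumption 2.1, the Wolfe rule gives*
$$
N(\varepsilon)\le K(1+\nu^2\sigma E)^{1/3}\,\Gamma .
$$
*In particular, if $g$ is quadratic, then $N(\varepsilon)\le K\Gamma$ for all $\sigma$, $s$ and $x_0$.*

*Proof.* Call $(F_i,F_{i+1})$ the *type* of step $i$. We show by induction on the number of types that, for small enough $\tau$, a stretch has boundedly many steps. There are at most $|\mathcal F|^2$ types, so the theorem then follows from Lemma 3.2. The induction starts with the empty run.

Cut a stretch greedily into minimal runs that contain all its types, and a remainder with fewer types. These runs are rounds. By induction, each has at most $T$ steps for a constant $T$. It suffices to bound $r$ in Lemma 3.4.

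Let $x_o$ be the endpoint of $J_0$ farther from $J_1$. For an iterate $x_i$ of $J_1,\dots,J_r$, put
$$
\delta_i=\ell(J_0)+\sum_{l\text{ between }x_o\text{ and }x_i}\omega_l .
$$
By (8), $\delta_i\lesssim\Lambda_i$. Also by (8), every step $l$ and every flat $F$ of the stretch satisfy
$$
\alpha_l|d_l|_F\lesssim\sqrt\sigma\,\ell_l. \tag{11}
$$

*Step 1: each iterate is near its own subspace.* Some iterate $x_k$ of $J_0$ has $F_k=F_i$. Then $Q_i(z_i-z_k)=u_i-u_k$. By Lemma 3.1(c),
$$
\operatorname{dist}(\xi_i,G_i)\lesssim\|Q_iA(x_i-x_o)\|\lesssim\delta_i. \tag{12}
$$

*Step 2: a step toward $x_o$ also ends near its subspace.* Suppose the rounds are numbered backward in time, and let $i$ be a step of $J_1,\dots,J_r$. We claim that
$$
\operatorname{dist}(\xi_{i+1},G_i)\lesssim\delta_{i+1}+\sqrt\tau\,\Lambda_{i+1}. \tag{13}
$$
This needs a separate argument because $\Lambda_{i+1}$ may be much smaller than $\Lambda_i$.

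Choose a step $k\in J_0$ with $F_k=F_i$. Put $w_0=x_{i+1}-x_k$ and $Y=\sum_{l\in J_0}Y_l$. Since $J_0$ contains every type, (8) gives $\operatorname{dist}(w_0,Y)\lesssim\delta_{i+1}$.

Let $\mathcal N$ be the intersection of $N_i$ with the normal cone of $C$ at $\Pi z_i$. It contains $u_i$ and is one of finitely many polyhedral cones. Both $\Pi z_i$ and $\Pi z_k$ lie in $F_i$. So, for a unit vector $h\in\mathcal N$,
$$
\langle h,Aw_0\rangle=\langle h,\Pi z_{i+1}-\Pi z_i\rangle+\langle h,u_{i+1}-u_k\rangle\le\sqrt2\,\delta_{i+1}.
$$
By Hoffman's bound, there is $w\in Y$ with $\|w-w_0\|\lesssim\delta_{i+1}$ and $\langle h,Aw\rangle\le0$ for all $h\in\mathcal N$.

Put $q=Q_iAw$. We have $Q_iAw_0=u_i+\alpha_iQ_iv_i-u_k$. Hence (5) gives
$$
\langle q,Q_iAw_0\rangle=(1-\alpha_i)\langle u_i,Aw\rangle-\frac{\alpha_i}\sigma\langle\gamma_i,w\rangle-\langle u_k,q\rangle. \tag{14}
$$
The first term on the right is nonpositive. Since $w\in Y$, we have $q\perp W$. By Lemma 3.4, the last term is $O(\ell(J_0)\|q\|)$.

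For the middle term, (8) gives $\Delta_l\lesssim\sigma\Lambda_{i+1}$ for $l\in J_0$. Lemma 3.1(a) and (11) give
$$
\Delta_i\lesssim\Delta_k+\alpha_i\Delta_i+\sqrt\sigma\,\Lambda_{i+1},
$$
so $\Delta_i\lesssim\sigma\Lambda_{i+1}$ as well. Consequently $\|\gamma_i-\gamma_l\|\lesssim\sigma\Lambda_{i+1}$ for $l\in J_0$. Since $\gamma_l\perp Y_l$, we get $\|P_Y\gamma_i\|\lesssim\sigma\Lambda_{i+1}$. Moreover, $\gamma_i\perp Z$ and $|[w]|\lesssim\Lambda_{i+1}$. The middle term is therefore $O(\tau\Lambda_{i+1}^2)$.

Now (14) yields $\|q\|^2\lesssim\delta_{i+1}\|q\|+\tau\Lambda_{i+1}^2$. This proves (13).

*Step 3: few rounds contain a step with large $\omega_l$.* Let $\eta'\in(0,1)$, and suppose $\sqrt\tau/\eta'$ is sufficiently small. Put $\Lambda_l^+=\max(\Lambda_l,\Lambda_{l+1})$. Call step $l$ *exceptional* if $\omega_l>\eta'\Lambda_l^+$.

For such a step, (8) gives $\Lambda_l\lesssim\tau\|P_Uv_l\|/\eta'$. Hence (9) gives $\|P_Uv_l\|\asymp|a_{G_l}|$. Also,
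$$
\eta'^2\Lambda_l^+\le\frac{\omega_l^2}{\ell_l}=\frac{\Delta_l^2}{\sigma\|P_Uv_l\|}\lesssim\Lambda_l^+. \tag{15}
$$
Let $l,l'$ be exceptional steps that use the same flat $F$, with $\Lambda_l^+\le\Lambda_{l'}^+$. By (11),
$$
|x_l-x_{l'}|_F\lesssim\sqrt\sigma\,\Lambda_{l'}^+\le\sqrt\tau\,\Delta_{l'}/\eta'.
$$
Lemma 3.1(a) then gives $\Delta_l\asymp\Delta_{l'}$. Since $G_l=G_{l'}$, (15) shows that $\Lambda_{l'}^+\lesssim\Lambda_l^+/\eta'^2$. By (10), only $O(\log(2/\eta'))$ rounds contain an exceptional step.

*Step 4: the other rounds turn too far.* The subspaces $\ker(Q_FA)/Z$, over the flats of the stretch, intersect in $\{0\}$. So every unit vector is at distance at least $2c_0$ from one of them, for a constant $c_0>0$. Each round visits all these flats. If its iterates satisfy $\operatorname{dist}(\xi_i,G_i)\le c_0|\xi_i|$, then its angles $\angle(\xi_i,\xi_{i+1})$ sum to at least $c_0$.

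Choose constants in the following order.

1. Take $r_0>4|\mathcal F|/c_0$.
2. Take $\eta\le c_0$ from Lemma 2.1(ii), with $k_0=r_0T$ and with $B$ given by $|\xi_i|\asymp\Lambda_i$.
3. Take $r_1$ so that $(1+c)^{-r_1}/\eta$ is sufficiently small.
4. Take $\eta'$ so that $\eta'(r_0+r_1)T/\eta$ is sufficiently small.
5. Take $\tau$ as in Step 3.

If $r$ exceeds a suitable constant, Step 3 gives $r_1+r_0$ consecutive rounds $J_{k+1},\dots,J_{k+r_1+r_0}$ without exceptional steps. In the last $r_0$ of them,
$$
\delta_i\lesssim\Lambda^{(k)}+\eta'(r_0+r_1)T\Lambda_i\le\big((1+c)^{-r_1}+\eta'(r_0+r_1)T\big)\Lambda_i .
$$
List the $\xi_i$ of these $r_0$ rounds in the direction away from $x_o$. If this is forward in time, (9) and (12) give the hypotheses of Lemma 2.1(ii). If it is backward, (9) and (13) give them with $-a$ in place of $a$.

The angles thus sum to at most $4|\mathcal F|$. By (12), they sum to at least $c_0r_0>4|\mathcal F|$. This contradiction bounds $r$. ∎

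When $A=I$, the factor involving $\nu$ can be exchanged for a power of $\log\sigma$.

**Theorem 3.3.** *Suppose Assumption 2.1 holds, $A=I$ and $E\le E_0$. Then the Wolfe rule gives $N(\varepsilon)\le K\Gamma\log^n\sigma$, where $K$ may depend on $E_0$ but not on $\nu$.*

*Proof.* Use windows with $\theta=1$. Disjoint flats of $\mathcal F$ are a positive distance apart, and $\|\Pi z_{i+1}-\Pi z_i\|\lesssim\sqrt{\tau E_0}$. For small $\tau$, consecutive flats therefore meet. Hence
$$
\Pi z_{i+1}-\Pi z_i\perp N_i\cap N_{i+1}. \tag{16}
$$
In a stretch, put $w_i=u_i-P_Wu_i\in N_i$ and $\beta_i=\alpha_i\|(Q_i-P_W)d_i\|$. By (16),
$$
\langle w_i,\Pi z_{i+1}-\Pi z_i\rangle=\langle u_i,\Pi z_{i+1}-\Pi z_i\rangle\le0 .
$$
It follows that
$$
\|w_{i+1}-w_i\|^2\le\|w_{i+1}\|^2-\|w_i\|^2+2\beta_i\|w_i\|. \tag{17}
$$
By Lemma 3.1(a,c), the component $Q_id_i$ contributes $O(\sqrt\tau\Delta_i^2)$ to (7). Thus $\sigma\langle w_{i+1},d_i-Q_id_i\rangle\gtrsim\Delta_i^2$, and so
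$$
\|w_{i+1}\|\gtrsim\Delta_i/\sigma. \tag{18}
$$

Call steps $j,\dots,k-1$ a *cycle* if $N_j\cap\dots\cap N_{k-1}=W$. For a cycle, put $\bar w=\max_{j\le i\le k}\|w_i\|$ and $\beta=\sum_{j\le i<k}\beta_i$. For its steps $i,l$ we have $\gamma_l\in N_l$, and (18) gives $\|\gamma_i-\gamma_l\|\lesssim\sigma\bar w$. Hence $\operatorname{dist}(\gamma_i,W)\lesssim\sigma\bar w$. By (5), $\beta\lesssim\tau\bar w$.

Put $D=\|w_k\|^2-\|w_j\|^2+3\beta\bar w$. By (17), $D$ is at least $\beta\bar w$, at least each $\|w_{i+1}-w_i\|^2$, and at least each $\|w_b\|^2-\|w_a\|^2$ with $j\le a\le b\le k$. We claim that
$$
\|w_b-w_a\|^2\lesssim D .
$$
Use downward induction on the dimension of $W'=N_a\cap\dots\cap N_b$. Let $l$ be the first index with $N_a\cap\dots\cap N_l=W'$. By induction and one further step, $w_a,\dots,w_l$ lie within $O(\sqrt D)$ of $w_a$. Hence $\operatorname{dist}^2(w_a,W')\lesssim D$. By (16), $\|P_{W'}(w_b-w_a)\|\le\beta$. Therefore
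$$
\operatorname{dist}^2(w_b,W')\le\operatorname{dist}^2(w_a,W')+D+2\beta\bar w\lesssim D,
$$
which proves the claim.

The claim and Hoffman's bound give $\bar w^2\lesssim D$. For small $\tau$, this implies $\|w_k\|^2\ge(1+c)\|w_j\|^2$. At the start of a cycle, $\|w_j\|\lesssim\max\Delta_i$, because $u$ is 1-Lipschitz. By (18) and Lemma 3.1(d), a stretch contains $O(\log\sigma)$ consecutive cycles.

Cut a stretch greedily into minimal cycles and a remainder. After its last two steps are deleted, each piece is empty or has a larger $W$. The case $W=\mathbb R^n$ is excluded by (18). Induction on the codimension of $W$ gives $O(\log^n\sigma)$ steps per window, and Lemma 3.2 applies. ∎

### 3.4 Cost of One Newton Step

**Proposition 3.1.** *In exact arithmetic, one step of Algorithm 1 needs $O(\log^2\sigma)$ conjugate gradient (CG) iterations and $O(\log\sigma)$ line search trials.*

*Proof.* We use the classical argument for clustered spectra (Axelsson 1994). By Weyl's inequalities, the spectrum of $V_i$ lies in $[m,M]\cup[c\sigma,K\sigma]$, where we take $K\sigma\ge M$. For suitable $j=O(\log\sigma)$ and $l=O(\log^2\sigma)$, the polynomial $(1-t/M)^j(1-t/(K\sigma))^l$ is at most a small multiple of $\sigma^{-2}$ in absolute value on this set. After $j+l$ iterations, CG therefore attains the required relative residual of order $\sigma^{-3/2}$.

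Backtracking takes $O(\log\sigma)$ trials by Lemma 3.1(b). Suppose the unit step fails under the Wolfe rule. The directional derivative is $O(\sigma\Delta_i^2)$-Lipschitz on $\mathcal L$, and $\zeta>\mu$. So the acceptable steps form an interval of length at least $c/\sigma$, which bisection finds in $O(\log\sigma)$ trials. ∎

## 4 Regularized Proximal Point Algorithm

Assume, as Zhang et al. (2019) do, that the FGL problem has a KKT point $(\overline\Theta,\overline\Omega,\overline X)$. Let $\vartheta(V)=-\sum_l\log\det V^{(l)}$. At the centre $(\Theta^k,\Omega^k,X^k)$, with $\sigma=\sigma_k$, rPPA minimizes a function $f$ with gradient
$$
\nabla f(X)=\operatorname{Prox}_{\sigma\mathcal P}\big(\Theta^k+\sigma(X-S)\big)-\operatorname{Prox}_{\sigma\vartheta}(\Omega^k-\sigma X)+\frac{X-X^k}\sigma. \tag{19}
$$
The approximate minimizer is $X^{k+1}$, and the two proximal terms at that point are $\Theta^{k+1}$ and $\Omega^{k+1}$. Let $e_k$ be the distance from the centre to the KKT point, and let $n=Lp(p+1)/2$. In this section, constants may depend on the FGL data and on the bounds in the hypotheses.

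**Theorem 4.1.** *Apply Algorithm 1 to the rPPA subproblem, with any choice of surrogate Jacobians.*

*(a) Let the centre lie in a bounded set, and let $E\le E_0$. For all large $\sigma$,*
$$
N(\varepsilon)\lesssim
\begin{cases}
\Gamma\min\{(1+\sigma E)^{1/3},\ \log^n\sigma\}&\text{(Wolfe)},\\
\Gamma\,(1+\sigma E)^{1/3}\log^{n+1}\sigma&\text{(Armijo)}.
\end{cases}
$$

*(b) Let $\sigma_k\to\infty$ and $\sup_k\sigma_ke_k<\infty$, and start the $k$th subproblem at $X^k$. For all large $k$, the Wolfe rule gives $N(\varepsilon)\lesssim\log(\sigma_k+e_k/\varepsilon)$. The Armijo rule gives this bound times $\log^{n+1}\sigma_k$.*

*(c) Suppose also that the gradient tolerances satisfy $e_k\sigma_k^{-b}\lesssim\varepsilon_k\lesssim e_k/\sigma_k$ for a fixed $b\ge1$. Then $e_{k+1}\lesssim e_k/\sigma_k$ for large $k$. With the Wolfe rule, the first $k$ outer iterations use $O(\log(1/e_k))$ Newton steps in total as $k\to\infty$.*

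*Proof.* (a) By homogeneity, $\operatorname{Prox}_{\sigma\mathcal P}(\sigma z)=\sigma u(z)$ for the compact polyhedron $C=\partial\mathcal P(0)$. Comparing gradients shows that $f$ has the form (2), with $A=I$, $s=\Theta^k/\sigma-S$ and
$$
g(X)=\min_V\Big\{\vartheta(V)+\frac\sigma2\|V-X+\Omega^k/\sigma\|^2\Big\}+\frac{\|X-X^k\|^2}{2\sigma}.
$$
Indeed,
$$
\nabla g(X)=-\psi_\sigma(X-\Omega^k/\sigma)+\frac{X-X^k}\sigma,\qquad \psi_\sigma(t)=\frac2{t+\sqrt{t^2+4/\sigma}},
$$
where $\psi_\sigma$ acts on eigenvalues.

Since $\overline X-S\in C$, the value $f(\overline X)$ is bounded above uniformly in $\sigma$. If $V$ attains the minimum in $g(X)$, then
$$
f(X)\ge\vartheta(V)+\frac\sigma4\operatorname{dist}^2\big(V-S+(\Theta^k+\Omega^k)/\sigma,\ C\big).
$$
On $\{f\le f(\overline X)+E_0\}$, therefore, $V$ lies in a fixed compact set of positive definite tuples, and $\|V-X+\Omega^k/\sigma\|=O(\sigma^{-1/2})$. For large $\sigma$, the eigenvalues of $X-\Omega^k/\sigma$ thus lie in a fixed compact interval of $(0,\infty)$.

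On this interval, $\psi_\sigma(t)$ is jointly analytic in $(t,1/\sigma)$, including at $1/\sigma=0$, and $\psi_\sigma'<0$. Hence Assumption 2.1 holds with $m,M,\nu$ independent of $\sigma$. Apply Proposition 2.1 and Theorems 3.1–3.3.

(b) The KKT conditions and (19) give $\|\nabla f(\overline X)\|\le3e_k$. Also, $\nabla f$ is $3\sigma_k$-Lipschitz. So $f(X^k)\le f(\overline X)+3\sigma_ke_k^2$, where $\sigma_ke_k^2\to0$. The strong convexity established in (a) gives $f(\overline X)-\min f\lesssim e_k^2$. Thus $E\lesssim\sigma_ke_k^2$, so $\sigma_kE$ is bounded and (a) applies.

(c) Proposition 2.3 of Zhang et al. (2019) bounds the distance to the KKT point by a constant times the norm of any sufficiently small value of the KKT operator. At the new centre, one such value is
$$
\big((\Theta^k-\Theta^{k+1})/\sigma_k,\ (\Omega^k-\Omega^{k+1})/\sigma_k,\ \Theta^{k+1}-\Omega^{k+1}\big).
$$
By (19), its norm is at most $(e_k+e_{k+1})/\sigma_k+\varepsilon_k$. Hence $e_{k+1}\lesssim e_k/\sigma_k$. By (b), iteration $k$ costs $O(\log\sigma_k)=O(\log(e_k/e_{k+1}))$ steps. These bounds telescope. ∎

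The condition in (b) holds for the usual schedules. Under the stopping criteria (A) and (B) of Zhang et al. (2019), their Theorem 3.1 gives $e_{k+1}/e_k\to0$ when $\sigma_k\uparrow\infty$. Hence $\sigma_ke_k\to0$ whenever $\sigma_{k+1}/\sigma_k$ is bounded. The condition also permits $\sigma_k\asymp1/e_k$, for which (c) gives quadratic outer convergence.

## 5 Worst-Case Examples

### 5.1 Dependence on the Number of Graphs

The constants above are not explicit. The next theorem shows that the constant in Theorem 3.2 is at least of order $2^L/(L\log L)$ for FGL, even when the smooth part is well conditioned.

**Theorem 5.1.** *For every $L\ge2$, there is an FGL subproblem with $p=3$, $\log\sigma=O(L\log L)$, $M/m\le2$ and $\nu^2\sigma E\le1$ that has the following property. Some run of Algorithm 1, with exact Newton directions and the Wolfe rule, takes $2^{L-1}-1$ steps without halving $f-\min f$.*

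*Proof.* We make the change points follow a binary counter. Put $R=256L^3$ and $a=(R^{-1},\dots,R^{-L})$.

*An ideal process.* A counter with bits $1,\dots,L-1$ partitions $\{1,\dots,L\}$ into blocks, with a cut after each set bit. Let $Q$ average over the blocks. Start with no bits set and $\xi=(0,\dots,0,R^L)$. Write $y=Q\xi$ and $d=a-Qa$.

Let $i$ be the lowest unset bit, and let $[i,k]$ be its block. Incrementing the counter replaces the blocks $\{1\},\dots,\{i-1\},[i,k]$ by $[1,i]$ and $[i+1,k]$. Set $\xi^+=\xi+td$, choosing $t$ so that the first new block mean exceeds the second by $R^i$.

Write $D_q=\xi_q-\xi_{q+1}$. We prove by induction that every block $[j,k]$ has the following properties.

1. If $k<L$, its mean exceeds the next block mean by an amount in $[R^k/2,R^k]$. If $k=L$, its mean is at least $1$.
2. If $j<k$, then $-LR^k\le D_{k-1}\le-R^k/8$, and $0\le D_q\le R^k/(16L^2)$ for $j\le q<k-1$.

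These hold initially. At any split of a block, the right mean minus the left mean is $-\sum c_qD_q$ with $c_q\in[1/L,1]$. By property 2, it lies in $[R^k/(16L),LR^k]$.

Consider the step that sets bit $i$. Let $\bar y$ be the old mean on $[i,k]$, and put $b=\xi_i^+-\bar y$. Then
$$
R^i=\frac1i\sum_{l<i}(y_l-\bar y)+b\Big(\frac1i+\frac1{k-i}\Big).
$$
The first term lies in $[0,2R^{i-1}]$, so $R^i/4\le b\le LR^i$. We have $R^{-i}/3\le d_i\le R^{-i}$ and $td_i=b+\bar y-\xi_i$. Therefore
$$
R^{k+i}/(32L)\le t\le6LR^{k+i}. \tag{20}
$$

When a block $[1,k]$ with $k\ge2$ is created, $-LR^k\le D_{k-1}\le-R^k/5$, and $0\le D_q\le R^q$ for $q<k-1$. The block ending at $k$ then shrinks from the left. While it equals $[j,k]$, each bit $i<j$ has been set at most $2^{j-1-i}$ times since the creation. By (20), the values of $t$ since then sum to at most $12LR^{k+j-1}$. So each $D_q$ inside the block has increased by at most $12LR^{k-1}$, which preserves property 2.

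Over the same period, the mean of this block has decreased by at most $\sum_{i<k}LR^i\le2LR^{k-1}$. The next block mean has not changed. This preserves property 1.

The block means are thus positive and decreasing, and every split of a block has a larger mean on the right. All these margins are at least $1$. Hence, near $\xi$, the projection onto $\mathcal K=\{y_1\ge\dots\ge y_L\ge0\}$ is the linear map $Q$. Moreover, each step satisfies
$$
\langle y^+,d\rangle=d_iR^i\ge\tfrac13,\qquad \tfrac12(\|y^+\|^2-\|y\|^2)\le\tfrac12LR^{2i}\le t/32. \tag{21}
$$
Both $\sum t$ and $\|\xi\|$ are $O(R^{2L})$.

*A quadratic problem.* Let $h=\sigma/(\sigma+1)+1/\sigma$. For $x,x'\in\mathbb R^L$, put
$$
f_0(x,x')=\frac h2(\|x\|^2+\|x'\|^2)+\frac\sigma2\|\Pi_{\mathcal K}(x+a)\|^2 .
$$
Start with $\sigma(x+a)=\xi$ and $\|x'\|=\frac12$, and use the step lengths $\alpha=t/\sigma$. The Newton direction is $(d,-x')+O(R^{2L}/\sigma)$. So $\sigma(x+a)$ follows the ideal process with error $O(R^{4L}/\sigma)$.

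Take $\sigma=R^{c_1L}$ with a large absolute constant $c_1$. Then the partitions agree with the ideal ones. Up to errors $O(R^{6L}/\sigma)$, (21) gives
$$
\Delta^2=\tfrac14+\|d\|^2,\qquad \sigma(f_0^+-f_0)\le-t\Delta^2+t/32,
$$
and the directional derivative at the new point is at least $\frac13-\Delta^2>0$. Both Wolfe inequalities hold strictly. The total decrease is $O(R^{2L}/\sigma)$, while the initial gap is at least $h/8$.

*Embedding in FGL.* Take $\lambda_1=\lambda_2=\frac14$, and let all matrices of the centre be $I_3$. The subdifferential at zero of the fused Lasso penalty on $\mathbb R^L$ has the vertex
$$
v=\lambda_1(1,\dots,1)+\lambda_2(1,0,\dots,0,-1),
$$
whose normal cone is $\mathcal K$. Let $S$ have unit diagonals, $S_{[12]}=-v-\eta a$, and zeros in the other off-diagonal positions. These matrices are positive definite for small $\eta>0$.

At the identity, $\nabla^2g=hI$ and the diagonal part of (19) vanishes. Write $X=I+\eta\widetilde X$ with $\widetilde X_{[12]}=x$ and $\widetilde X_{[13]}=x'$. As $\eta\to0$, the function $f/\eta^2$ converges, up to an additive constant, to $2f_0$ plus a positive definite quadratic form in the other entries. The first two derivatives of the smooth part converge as well.

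Start the other entries at zero. All inequalities above are strict, so the finite run persists for small $\eta$. Finally, $M/m\to1$ and $E\to0$ as $\eta\to0$. ∎

### 5.2 Necessity of Homogeneity

Replace the support function of $C$ by the indicator of $[-1,1]$, which is polyhedral but not homogeneous. The analogue of (2) in two variables is
$$
f(x,y)=\tfrac12(x^2+y^2)+h_\sigma(x),\qquad h_\sigma'(x)=\max\{-1,\min\{1,\sigma x\}\}.
$$
It admits a zigzag like those studied by Asl and Overton (2020) for the gradient method.

Let $\alpha$ be the power of $\rho$ in $(2/\sigma,2/(\rho\sigma)]$, and let $|x|=\alpha/(2-\alpha)$. A Newton step of length $\alpha$ maps $(x,y)$ to $(-x,(1-\alpha)y)$. Suppose $(1-\mu)y^2$ lies in a fixed compact subinterval of
$$
\big(\mu,\ \min\{1-\mu,\ \mu+1-\rho\}\big).
$$
Expansion to first order in $\alpha$ shows that, for large $\sigma$, the decrease condition holds at $\alpha$ and fails at $\alpha/\rho$. The directional derivative at the new point is positive. So $\alpha$ is both the Armijo step and a Wolfe step, and crossing the subinterval takes $\Omega(\sigma)$ steps.

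## 6 Conclusion

For polyhedral homogeneous regularizers, the ill-conditioning caused by the proximal parameter has only a polylogarithmic effect on the SSN method when the loss is quadratic or the FGL subproblem is warm-started. With a Wolfe line search, an rPPA iteration that gains a factor $\sigma$ in accuracy costs $O(\log\sigma)$ Newton steps and $O(\log^3\sigma)$ CG iterations, even at degenerate solutions.

These bounds concern the dependence on $\sigma$. They are not polynomial in the problem size, and Theorem 5.1 shows that the Wolfe bound cannot be. For the Armijo rule, we do not know whether the exponent $n+1$ can be replaced by an absolute constant, or whether the factor $\sigma^{1/3}$ for cold starts in FGL can be removed.
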